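# The number of generalized inverse steps needed to solve linear inequalities under a fixed level of Gaussian noise

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Designing a linear classifier or a threshold element comes down to the system

$$Aw>0, \tag{1}$$

where $A$ is an $N$ by $n$ matrix. Ho and Kashyap [1] attacked (1) with a single generalized inverse $A^\#$, each step costing one multiplication by $AA^\#$. Geary and Li [2] shortened this iteration in their experiments by using a steeper criterion function and a better step length. Their work raises the question of how few steps suffice when the criterion and the iteration may be chosen freely.

In this paper the question is answered, up to logarithmic factors, for systems subject to a fixed level of noise. As in smoothed analysis [3], let

$$A=\bar A+\sigma G,\qquad \|\bar A\|_{op}\le M\sigma\sqrt N,\qquad N/M\le n\le N-N/M. \tag{2}$$

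Here $G$ has independent standard Gaussian entries, $M$ is fixed, and $\bar A$ is otherwise arbitrary. The noise is thus at least a fixed fraction of the data in spectral norm. Constants depend on $M$, and this dependence is not claimed to be polynomial. Three results are proved.

1. Under (2), a deterministic algorithm with $O(N^{1/6}\log^6N)$ steps finds a solution of (1) or a proof of inconsistency, with probability tending to one.
2. Under (2), and with the same probability, consistency can be decided and a solution found, if there is one, in $O(N^{13/6}\log^7N)$ arithmetic operations. The generalized inverse is never formed.
3. The exponent $1/6$ is the best possible for procedures that use $A$ through matrix-vector products. Order $N^{1/6}$ products are necessary when $\bar A=0$ and $N=2n$, which is Cover's capacity [4].

Earlier bounds are polynomially larger. The normalized margin $\kappa$, defined in (3), can be about $N^{-1/2}$ in this model. Apart from logarithms, the usual analysis then gives $\kappa^{-2}=N$ steps for gradient descent on the Ho-Kashyap criterion, and $\kappa^{-1}=N^{1/2}$ steps with acceleration. Smoothed bounds for the perceptron and for condition numbers [5,6] allow much weaker noise but give larger powers of $N$. Xiong [7] bounds a restarted primal-dual method by about $N^{5/2}$ steps, for the more demanding task of identifying the optimal basis of a Gaussian linear program.

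Karmarkar, O'Carroll and Sidford [8] separate with about $\gamma^{-2/3}$ products at Euclidean margin $\gamma$, which is nearly optimal for deterministic methods in the worst case [9]. At Cover's capacity this is $N^{2/3}$. Product counts for binary weights at fixed loads are studied in [10]. Interior point methods, which apply to all inputs, reach the cost of matrix multiplication [11,12]. The exponent $13/6$ lies below even the recently announced bound $9/4$ for that operation [13].

Several ingredients are borrowed. The iteration is Peaceman-Rachford splitting [14] with Halpern averaging [15] and restarts, as in recent linear programming codes [16,17]. Smoothing of complementarity conditions is classical [18], and a cubic law for nearly optimal solutions of random problems was observed in [19]. The upper bound uses a change of variables at the solution, in the spirit of [3] and of the Kac-Rice formula, together with Gordon's inequality [20]. The lower bound uses sequential conditioning [21] and comparison with a conditional mean [22]. Standard concentration inequalities [23] are used freely.

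For vectors in $\mathbb R^N$, write

$$\langle u,v\rangle=\frac1N\sum_iu_iv_i,\qquad \|v\|^2=\langle v,v\rangle,\qquad \|v\|_1=\frac1N\sum_i|v_i|.$$

The ordinary Euclidean length is $|\cdot|_2$. Scalar functions act componentwise, $v^\pm=\max(\pm v,0)$, and $v_I$ is $v$ with the components outside $I$ set to zero. The vector of ones is $\mathbf 1$, and $\Pi$ projects onto $\mathbf 1^\perp$. Finally, $\Lambda=\log N$, the number $N$ is large, and $c,C$ are positive constants depending only on $M$.

## DEVELOPMENT OF THE ALGORITHM

Let $L$ be the range of $A$ and $P=AA^\#$. A positive vector in $L$ solves (1), and a positive vector in $L^\perp$ proves inconsistency. Define the margin

$$\kappa=\max\{\min_iv_i:\ v\in L\cup L^\perp,\ \langle v,\mathbf 1\rangle=1\}. \tag{3}$$

If $P\mathbf 1=0$, the system is inconsistent. Otherwise put $p=P\mathbf 1/\|P\mathbf 1\|^2$, which is the shortest vector of $L$ with mean one. The projections onto $L\cap\mathbf 1^\perp$ and onto $S=(L\cap\mathbf 1^\perp)+\mathbb R\mathbf 1$ are

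$$P_0v=Pv-\frac{\langle v,p\rangle}{\|p\|^2}p,\qquad P_Sv=P_0v+\langle v,\mathbf 1\rangle\mathbf 1.$$

For a small width $\eta>0$, choose the criterion

$$J(x)=\sum_i\Big[x_i+\tfrac12\big((\eta-x_i)^+\big)^2\Big],\qquad x\in p+S,\quad x\ge0. \tag{4}$$

Its linear part alone would maximize the least component of a vector of $L$ with mean one. The quadratic part will turn out to affect about $\eta N$ components. It costs only order $\eta^3$ in margin, but permits convergence at a rate of about $\eta$.

For $z\in\mathbb R^N$ put

$$x_\eta(z)=\tfrac12[\max(|z|,\eta)+z],\qquad y_\eta(z)=\tfrac12[\max(|z|,\eta)-z].$$

Each pair $(x_i,y_i)$ lies on the broken line formed by the ray $x=0,\ y\ge\eta$, the segment $x+y=\eta$, and the ray $y=0,\ x\ge\eta$. The optimality conditions of (4) say that these pairs lie on the broken line, that $x\in p+S$, and that $P_Sy=\mathbf 1$. Equivalently, the residual

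$$\rho_\eta(z)=(I-P_S)(x_\eta(z)-p)-P_S(y_\eta(z)-\mathbf 1) \tag{5}$$

vanishes. The two terms in (5) are orthogonal. The map

$$T(z)=z-2\rho_\eta(z)=(2P_S-I)\max(|z|,\eta)+2p-4\cdot\mathbf 1$$

is nonexpansive. One *cycle* of the algorithm is

$$z(k+1)=\frac{z(0)+(k+1)T(z(k))}{k+2},\qquad 0\le k<K=\lceil\Lambda^4/\eta\rceil. \tag{6}$$

Start from zero and perform $\lceil7\Lambda\rceil$ cycles, each beginning where the last ended. From the final $x=x_\eta(z)$ and $y=y_\eta(z)$ form

$$\tilde x=p+P_0x\in L,\qquad \tilde y=y-P_0y-\langle y,p\rangle\mathbf 1\in L^\perp. \tag{7}$$

If $\tilde x>0$, return $w=A^\#\tilde x$. If $\tilde y>0$, return $\tilde y$ as a proof of inconsistency. Any answer returned is correct, whatever $A$ may be.

## THEOREM I

Six lemmas precede the theorem. The first is the known estimate for Halpern's iteration [15].

*Lemma 1:* In each cycle,

$$\|\rho_\eta(z(K))\|\le\|z(K)-z(0)\|/K\le\|\rho_\eta(z(0))\|.$$

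*Proof:* Write $\rho_k=\rho_\eta(z(k))$. Nonexpansiveness gives

$$\|\rho_{k+1}-\rho_k\|^2\le\langle\rho_{k+1}-\rho_k,\ z(k+1)-z(k)\rangle.$$

By (6),

$$z(k+1)-z(k)=\frac{z(0)-z(k+1)}{k+1}-2\rho_k=\frac{z(0)-z(k)-2(k+1)\rho_k}{k+2}.$$

Pair the first expression with $\rho_{k+1}$ and the second with $\rho_k$. One finds that $(k+1)[k\|\rho_k\|^2+\langle\rho_k,z(k)-z(0)\rangle]$ is nonincreasing. It starts at zero, which gives the first inequality. The second follows by induction from

$$\|z(k+1)-z(0)\|\le\tfrac{k+1}{k+2}\big(\|z(k)-z(0)\|+2\|\rho_0\|\big).\qquad\blacksquare$$

*Three estimates for Gaussian matrices*

A matrix is called *Gaussian* below if its entries are independent normal variables with unit variance and arbitrary means.

Scale so that $\sigma=1$. Outside probability $e^{-cN}$, the number $\alpha=|A^t\mathbf 1|_2/N$ lies in $[c,C]$. Condition on such a value of $A^t\mathbf 1$, and rotate $\mathbb R^n$ so that this vector points along the first axis $e_1$. Then

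$$B=\Pi A=\bar B+\Pi G,\qquad \|\bar B\|_{op}\le M\sqrt N,$$

with $G$ still standard. Write $B=[b,B_0]$, where $b$ is the first column. The range of $B_0$ is $L\cap\mathbf 1^\perp$, and $p+S=b/\alpha+S$.

*Lemma 2:* Outside probability $e^{-cN}$, one has $\|B\|_{op}\le C\sqrt N$, and

1) $\|Bw+\lambda\mathbf 1\|_1\ge c|w|_2$ for all $w$ and $\lambda$;

2) $c\|\Pi v\|\le\|v-v'\|_1+|B_0^tv|_2/N$ for all $v$ and all $v'$ whose components take at most two values.

*Proof:* The norm bound is standard. The rest is a covering argument of the kind used for Kashin's theorem [24].

Let $X$ be Gaussian of size $m_1\times m_2$, where $m_2+N/(2M)\le m_1\le N$. Use a net of mesh $\delta/C$ on the unit sphere. The probability that $\|X\|_{op}\le C\sqrt N$ while its least singular value is at most $\delta\sqrt N$ is at most $(C/\delta)^{m_2}(C\delta)^{m_1}$. Fix $\delta$ so that this is below $8^{-N}$, and take a constant $\theta$ much smaller than $\delta$ and $1/M$.

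If $\|Bw+\lambda\mathbf 1\|_1<\theta^2|w|_2$, all but $\theta N$ components have magnitude at most $\theta|w|_2$. Restrict $B$ to these components and project out the constants. This gives one of at most $2^N$ Gaussian matrices, and it violates the singular value bound.

Suppose the right side of 2) is below $\theta^2\|\Pi v\|$. Then $v$ is within $\theta\|\Pi v\|$ of a vector that is two-valued outside at most $\theta N$ places. The projections of such vectors onto $\mathbf 1^\perp$ lie in at most $3^N$ subspaces of dimension at most $\theta N+2$. The restriction of $B_0^t$ to one of these subspaces violates the singular value bound. A union bound finishes the proof. ∎

Call the event of Lemma 2 $\mathcal E$. On it, $\|p\|\le\|Ae_1/\alpha\|\le C$, and all singular values of $A$ and $B$ lie between $c\sqrt N$ and $C\sqrt N$.

*Lemma 3:* Let $X$ be Gaussian of size $m_1\times m_2$, with $m_1\le N$ and $m_1-m_2\ge k\ge N^{3/4}$. Fix at most $N$ vectors $a_i$ with $|a_i|_2\le1$. Outside probability $e^{-ck^2/N}$, either $\|X\|_{op}>C\sqrt N$, or

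$$Xu=\sum\lambda_ia_i\quad\text{implies}\quad k|u|_2\le\Lambda\sum|\lambda_i|.$$

*Proof:* Let $\mathcal K$ consist of the vectors $v=\sum\lambda_ia_i$ with $\sum|\lambda_i|\le k/\Lambda$ and $|v|_2\le C\sqrt N$. Let $\bar X=\mathbb EX$, and let $g,h$ be independent standard Gaussian vectors. Gordon's comparison inequality [20] gives

$$\Pr\Big\{\min_{u,v}|Xu-v|_2=0\Big\}\le2\Pr\Big\{\min_{u,v}\big(|\bar Xu+h-v|_2+g^tu\big)\le0\Big\},$$

where $|u|_2=1$ and $v\in\mathcal K$.

On the event on the right, take a minimizing pair and put $\theta=-g^tu\in[0,|g|_2]$. Then

$$|\bar Xu+h-v|_2^2+|g+\theta u|_2^2\le|g|_2^2.$$

Thus $(h-v,g)$ is within $|g|_2$ of the subspace $V_\theta=\{(\bar Xu',\theta u'):u'\in\mathbb R^{m_2}\}$. Rounding $\theta$ down to a multiple of $1/N$ increases this bound by at most $1/N$.

For a fixed $\theta$, let $Q$ project onto $V_\theta^\perp$. Its rank is at least $m_1$. Outside probability $e^{-ck^2/N}$,

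$$|g|_2^2\le m_2+k/8,\qquad |Q(h,g)|_2^2\ge m_1-k/8,\qquad \sup_{v\in\mathcal K}(v,0)^tQ(h,g)\le k/8.$$

For the last inequality, the supremum has mean at most $(k/\Lambda)\sqrt{2\log2N}$ and Lipschitz constant $C\sqrt N$.

These inequalities make the squared distance from $(h-v,g)$ to $V_\theta$ at least $m_2+5k/8$, a contradiction. A union bound over the multiples of $1/N$ in $[0,\sqrt N]$ completes the proof. ∎

*Lemma 4:* If $X$ is an $m\times m$ Gaussian matrix with mean $\bar X$, then

$$\mathbb E(\det X)^2=\int_0^\infty e^{-s}\det(sI+\bar X\bar X^t)\,ds,\qquad \big(\mathbb E(\det X)^4\big)^{1/2}\le e^{3\sqrt m}\,\mathbb E(\det X)^2.$$

*Proof:* Let $d_j$ be the sum of the squared minors of $\bar X$ of order $m-j$. Distinct minors of $X-\bar X$ are orthogonal in mean square, so expansion in minors gives

$$\mathbb E\det(\mu I+XX^t)=\sum_jd_j\,j!\sum_i\binom ji\frac{\mu^i}{i!}.$$

The case $\mu=0$ is the first assertion. The inner sum is at most $e^{2\sqrt{m\mu}}$.

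Put $F=\log\det(\mu I+XX^t)$ and $\Phi(\theta,\mu)=\theta^{-1}\log\mathbb Ee^{\theta F}$. One has

$$|\nabla_XF|_2^2\le4\operatorname{tr}(\mu I+XX^t)^{-1}=4\,\partial F/\partial\mu.$$

The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}(e^{\theta F})\le\frac12\theta^2\,\mathbb E[|\nabla F|_2^2e^{\theta F}]$. It therefore gives $\partial\Phi/\partial\theta\le2\,\partial\Phi/\partial\mu$. Along the line $\mu=4-2\theta$ one obtains $\Phi(2,0)\le\Phi(1,2)$, and the second assertion follows. ∎

*The structure of the minimizer*

*Lemma 5:* Let $N^{-1/5}\le\tau\le1/\Lambda$. Outside probability $\exp(-cN^{3/5})$, there is a vector $z$ with the following properties, where $x=x_\tau(z)$ and $y=y_\tau(z)$.

a) $\|z\|\le C$ and $\|\rho_\tau(z)\|\le N^{-4}$.

b) At most $C\tau N$ components satisfy $|z_i|\le2\tau$.

c) For a constant $c_1>0$, the sets $I_1=\{i:y_i\ge c_1\tau\}$ and $I_2=\{i:x_i\ge c_1\tau\}$ satisfy

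$$\tau\|v\|\le C\Lambda\|v_{I_1}\|_1\quad(v\in S),\qquad \tau\|v\|\le C\Lambda\|v_{I_2}\|_1\quad(v\in S^\perp).$$

Such a vector is called *$\tau$-regular*.

*Proof:* The sets $I_1,I_2$ depend on the matrix, so Lemma 3 cannot be applied to them directly. The plan is to fix the solution first and examine the law of the matrix afterwards.

*Step 1. A family of solutions.* For $r\in\mathbb R^{n-1}$ and $\theta\in\mathbb R$, consider the following equations in $w=(1/\alpha,w')$ and $z$:

$$Bw=\Pi x,\qquad B_0^ty=r,\qquad \langle y,\mathbf 1\rangle=\theta. \tag{8}$$

They say that $x\in p+S$ and $P_Sy=y_0$, where $y_0=\theta\mathbf 1+B_0(B_0^tB_0)^{-1}r$. Their solutions $z$ are the fixed points of a nonexpansive map and hence form a convex set. Each $z$ determines $w$.

Suppose that $\mathcal E$ holds and $|r|_2,|\theta-1|\le N^{-5}$. Every component of $y_0$ is then within $N^{-4}$ of one. Consider (4) with width $\tau$ and with its linear term weighted by $y_0$. This problem is feasible because $\mathbf 1\in S$, and it is coercive. Its optimality conditions give a solution of (8), with residual at most $N^{-4}$.

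Any such solution is bounded. Part 2) of Lemma 2, with $v'=0$, gives $\|y\|\le C$. The identity $\langle x-p,y-y_0\rangle=0$ and the bound $x_iy_i\le\tau^2$ give $\|x\|_1\le C$. Part 1) now gives, for a constant $C_0$,

$$|w|_2,\ \|x\|,\ \|y\|\le C_0. \tag{9}$$

Thus a) holds.

*Step 2. Change of variables.* For fixed $B_0$, equations (8) define a piecewise linear map $(w',z)\mapsto(b,r,\theta)$ between spaces of dimension $N+n-1$. Almost every value has finitely many preimages, and hence at most one by convexity.

Let $D_+=dx/dz$ and $D_-=-dy/dz$, which are nonnegative diagonal matrices. Let $Z=[B_0,\mathbf 1]$, and let $\Delta_I$ be its minor on the rows $I$. Up to a constant, the Jacobian is

$$\left|\det\begin{bmatrix}D_+&-Z\\ Z^tD_-&0\end{bmatrix}\right|=\sum_{|I|=n}\Delta_I^2\prod_{i\in I}(D_-)_{ii}\prod_{i\notin I}(D_+)_{ii}.$$

This follows from the Cauchy-Binet formula when $D_+$ is invertible, and in general by continuity.

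In the term indexed by $I$, use the coordinates $\zeta_i=y_i>0$ for $i\in I$ and $\zeta_i=x_i>0$ for $i\notin I$. They absorb the two products. The other member of each pair $(x_i,y_i)$ equals $(\tau-\zeta_i)^+$.

Since $y_i\le\tau$ outside $I$, the condition $\theta\ge1/2$ implies

$$\|(\Pi y)_{I^c}\|\ge c. \tag{10}$$

Apply the area formula and average over $B_0$. For every function $F\ge0$ of $(B,w,z)$ that vanishes unless $1/2\le\theta\le2$, one obtains

$$\mathbb E\iint\sum_{(w,z)\text{ solving }(8)}F\,dr\,d\theta=C_*\sum_I\iiint e^{-U}\,\mathbb E_*[\Delta_I^2F]\,d\zeta\,dw'\,dr. \tag{11}$$

Here $e^{-U}$ is the joint density of $(Bw,B_0^ty)$ at $(\Pi x,r)$, and $\mathbb E_*$ is expectation conditional on these values. The factor $C_*$ depends only on $N,n,\alpha$.

Fix $I$, $|r|_2\le N^{-5}$ and $|w|_2\le C_0$. Define two sets of vectors $\zeta$:

$$\Omega=\{\|x\|,\|y\|\le C_0,\ |\theta-1|\le\tfrac14\},\qquad \Omega'=\{\|x\|,\|y\|\le2C_0,\ \tfrac12\le\theta\le2\}.$$

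*Step 3. The conditional law on $\Omega'$.* The conditioning fixes $Bw$. Since $w_1\ne0$, it also fixes all of $B^ty$. Hence

$$B=\hat B+Q_yGQ_w, \tag{12}$$

where $Q_y$ projects onto $\{\mathbf 1,y\}^\perp$ and $Q_w$ onto $w^\perp$. The matrix $\hat B-\bar B$ has rank at most two and norm at most $C\sqrt N$.

Put $\Sigma=I-w'w'^t/|w|_2^2$. Its eigenvalues equal one, except for one in $[c,1]$. Apart from a term independent of $\zeta$,

$$U=\frac{|\Pi x-\bar Bw|_2^2}{2|w|_2^2}+(n-1)\log|\Pi y|_2+\frac{\big|\Sigma^{-1/2}\big(r-\bar B_0^ty-w'y^t(\Pi x-\bar Bw)/|w|_2^2\big)\big|_2^2}{2|\Pi y|_2^2}.$$

By (10), $U/N$ has bounded first and second derivatives as a function of $(x,y)/\sqrt N$. Thus, in the variables $(x,y)$,

$$|\nabla U|_2\le C\sqrt N,\qquad \|\nabla^2U\|_{op}\le C. \tag{13}$$

Next, $\Delta_I^2=n(\det Y)^2$, where $Y$ is $B_0$ projected onto the vectors that are supported on $I$ and orthogonal to $\mathbf 1$. Under (12), $Y$ has column covariance $\Sigma$. By (10), its row covariance is also the identity except for one eigenvalue in $[c,1]$.

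After both covariances are normalized, $Y$ is Gaussian. Its mean differs from the corresponding projection of $\bar B_0$ by a matrix of rank at most four and norm at most $C\sqrt N$. By interlacing, such a change alters the integrand in Lemma 4 by a factor at most $N^C$ for $s\ge1$. The integral over $[0,1]$ is at most $e$ times that over $[1,2]$. Consequently there is a number $H_I>0$, independent of $\zeta$, such that

$$N^{-C}H_I\le\mathbb E_*\Delta_I^2\le N^CH_I,\qquad (\mathbb E_*\Delta_I^4)^{1/2}\le e^{3\sqrt N}\,\mathbb E_*\Delta_I^2. \tag{14}$$

*Step 4. Counting small components.* Let $H$ be either $I$ or $I^c$, and let $N^{-1/4}\le s\le2/\Lambda$. It will be shown that

$$c_2sN\le\#\{i\in H:\zeta_i\le s\}\le C_2sN \tag{15}$$

on $\Omega$, except on a set whose $e^{-U}d\zeta$ measure is at most $e^{-csN}$ times that of $\Omega'$. The constants do not depend on $s$.

Put $a_i=1+|\partial U/\partial x_i|+|\partial U/\partial y_i|$, so that $\sum a_i^2\le CN$ on $\Omega'$. Choose $C_1\ge1$ so that, everywhere on $\Omega'$, at least half the indices in $H$ satisfy $\zeta_i,a_i\le C_1$.

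A *move* replaces one coordinate $\zeta_i\in(0,C_1]$ by another value in that interval. Let $\Omega_l$ be the set reached from $\Omega$ in at most $l$ moves. Then $\Omega_l\subset\Omega'$ for $l\le sN$. By (13), a move changes $a_i$ by a bounded factor and changes $U$ by at most $Ca_i|\Delta\zeta_i|$. Let $W(j,l)$ be the measure of the part of $\Omega_l$ on which the count in (15) equals $j$.

If $j\le|H|/4$, at least $|H|/4$ coordinates can be moved into $(0,s]$ with a bounded change in density. Each resulting point arises from at most $j+1$ indices, and the old value lies in an interval of length $C_1$. Hence

$$W(j,l)\le\frac{C(j+1)}{sN}\,W(j+1,l+1).$$

If $j\ge sN$, at most $Cs^2N\le j/2$ indices have $a_i>1/(2s)$. Any other counted coordinate can be moved to a uniform point of $(s,1/a_i]$, again with a bounded change in density. This interval has length at least $1/(2a_i)$, and the old value lies in an interval of length $s$. Since $\sum a_i\le CN$,

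$$W(j,l)\le\frac{CsN}{j}\,W(j-1,l+1).$$

Take $c_2$ small and $C_2$ large. Starting from a count that violates (15), the appropriate inequality can be iterated $\lfloor c_2sN\rfloor$ times with a factor at most $1/2$ each time. Summation over $j$ proves the claim.

Set $c_1=c_2/(4C_2)$. Apply (15) to both choices of $H$, with $s=c_1\tau$, $\tau/2$ and $2\tau$. Call $\zeta$ *typical* if all six estimates hold. A typical $\zeta$ satisfies b), and

$$|I_1|\ge n+k,\qquad |I_2|\ge N-n+k,\qquad k=c_2\tau N/4. \tag{16}$$

Indeed, $I_1$ contains every $i\in I$ with $\zeta_i>c_1\tau$ and every $i\notin I$ with $\zeta_i\le\tau/2$. The argument for $I_2$ is the same.

*Step 5. Property c).* Fix a typical $\zeta\in\Omega$. It will be shown that, under (12), the probability that $\mathcal E$ holds and c) fails is at most $e^{-c\tau^2N}$.

Write $v\in S$ as $Bu+\lambda\mathbf 1$ with $u_1=0$. The vector $u$ is a linear function of $Q_wu$, and $|u|_2\le C|Q_wu|_2$. Project $Bu$ onto the vectors that are supported on $I_1$ and orthogonal to $\mathbf 1$ and $y$. As a function of $Q_wu$, this is a Gaussian matrix with $n-1$ columns and at least $n+k-2$ rows. Its value equals the projection of $v_{I_1}$. Lemma 3, applied with the projected coordinate vectors, gives

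$$\tau|u|_2\le C\Lambda\|v_{I_1}\|_1.$$

Also $|\lambda|\le C(\|v_{I_1}\|_1+|u|_2)$, because $|I_1|\ge cN$. The first half of c) follows.

For the second half, let $I_3=I_2^c$. Let $V$ consist of the vectors supported on $I_3$ and orthogonal to $\mathbf 1$ and $y$. Condition further on the restriction of $B^t$ to $V^\perp$. This fixes the rows of $B$ indexed by $I_2$, as well as $B^t\mathbf 1_{I_3}$ and $B^ty_{I_3}$. Project orthogonally to these two vectors, to $w$, and to $e_1$. The restriction of $B^t$ to $V$ then becomes a Gaussian matrix with at least $n-4$ rows and at most $n-k$ columns.

Decompose $v\in S^\perp$ as

$$v=u+\beta y_{I_3}+\beta'\mathbf 1_{I_3}+v_{I_2},\qquad u\in V.$$

The vector $B^tv$ is a multiple of $e_1$. Apply Lemma 3 with the projected rows indexed by $I_2$, divided by $C\sqrt N$. It gives $\|u\|\le C\omega$, where $\omega=\Lambda\|v_{I_2}\|_1/\tau$.

Put $\hat v=v-\beta y$ and $\omega'=\omega+|\beta|\tau^2$. By b), $\|y_{I_2}\|_1\le C\tau^2$. Therefore

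$$\|\hat v-\beta'\mathbf 1_{I_3}\|_1\le C\omega',\qquad B_0^t\hat v=-\beta r.$$

Part 2) of Lemma 2 gives $\|\Pi\hat v\|\le C\omega'$. Since $\|\hat v_{I_2}\|_1\le C\omega'$ and $|I_2|\ge cN$, also $\|\hat v\|\le C\omega'$. Finally, $\langle v,\mathbf 1\rangle=0$ gives $|\beta|\le2\|\hat v\|$. As $\tau$ is small, it follows that $|\beta|\le C\omega$ and $\|v\|\le C\omega$.

*Step 6. Conclusion.* Apply (11) first to the indicator of $|r|_2\le N^{-5}$, $1/2\le\theta\le2$. By uniqueness the value is at most $2V_0$, where $V_0$ is the volume of the ball $|r|_2\le N^{-5}$.

Next let $F$ indicate that $\mathcal E$ holds, that $|r|_2,|\theta-1|\le N^{-5}$, and that $z$ is not $\tau$-regular. By (9), only $|w|_2\le C_0$ and $\zeta\in\Omega$ contribute. By Step 4 and (14), the atypical $\zeta$ contribute at most $N^Ce^{-c\tau N}V_0$. By Step 5, (14) and the Schwarz inequality, the typical $\zeta$ contribute at most $2e^{3\sqrt N-c\tau^2N}V_0$.

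On the other hand, Step 1 shows that the left side of (11) is at least $2N^{-5}V_0$ times the probability that $\mathcal E$ holds and no $\tau$-regular vector exists. Since $\tau^2N\ge N^{3/5}$, the lemma follows. ∎

*Lemma 6:* Let $z^*$ be $\tau$-regular and let $\eta\le\tau$. Suppose $\|\rho_\eta(z)\|\le\varepsilon$, where $N^{-4}\le\varepsilon\le\tau^2/\Lambda^2$. Then

$$\|z-z^*\|\le C\Lambda^2\varepsilon/\tau+C\chi\Lambda\tau,$$

where $\chi=0$ if $\eta=\tau$ and $\chi=1$ otherwise.

*Proof:* Put $u=x_\eta(z)-x_\tau(z^*)$ and $v=y_\eta(z)-y_\tau(z^*)$. Let $d=\|u\|+\|v\|\ge\|z-z^*\|$. By (5), $u$ is within $2\varepsilon$ of $S$ and $v$ is within $2\varepsilon$ of $S^\perp$. Hence $|\langle u,v\rangle|\le2\varepsilon d$.

If $z_i^*<-2\tau$, the shape of the broken line gives $-u_iv_i\ge\pi_i:=\tau|u_i|$. If $z_i^*>2\tau$, it gives $-u_iv_i\ge\pi_i:=\tau|v_i|$.

For the remaining indices, let $\hat u_i,\hat v_i$ be the same differences with $\eta$ replaced by $\tau$. They satisfy $\hat u_i\hat v_i\le0$. They exceed $u_i,v_i$ by a common amount in $[0,\chi\tau/2]$, which is zero unless $|z_i|<\tau$. Thus, with $\pi_i:=|\hat u_i\hat v_i|$, one has $-u_iv_i\ge\pi_i-2\chi\tau^2$. By b),

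$$\|\pi\|_1\le2\varepsilon d+C\chi\tau^3.$$

If one of these remaining indices lies in $I_1$, then $|\hat v_i|\ge\min(|\hat u_i|,c_1\tau)$. Consequently $|\hat u_i|\le\sqrt{\pi_i}+\pi_i/(c_1\tau)$. By b) and the Schwarz inequality,

$$\|u_{I_1}\|_1\le C\big(\|\pi\|_1/\tau+\sqrt{\tau\|\pi\|_1}+\chi\tau^2\big).$$

The same bound holds for $\|v_{I_2}\|_1$. Property c), applied to the projections of $u$ and $v$, now gives

$$\tau d\le C\Lambda\big(\varepsilon+\varepsilon d/\tau+\sqrt{\tau\varepsilon d}+\chi\tau^2\big).$$

The second term on the right is at most $\tau d/4$, and the third is at most $\tau d/4+C\Lambda^2\varepsilon$. Rearrangement proves the lemma. ∎

*Theorem I:* Let $A$ satisfy (2) with $M$ fixed and $N$ large, and let $N^{-1/5}\le\eta\le\Lambda^{-2}$. The algorithm (6), (7) uses $O(\Lambda^5/\eta)$ multiplications by $AA^\#$ and has the following properties.

1) Outside probability $\exp(-cN^{3/5})$, it returns a solution or a proof of inconsistency whenever $\kappa\ge C\eta^3$.

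2) The probability that it returns no answer is at most $C\eta^3\sqrt N$. For $\eta=N^{-1/6}/\Lambda$, it thus takes $O(N^{1/6}\Lambda^6)$ steps and succeeds with probability $1-O(\Lambda^{-3})$.

3) With the same guarantees it can be run from $A$ alone in $O(N^2\Lambda^6/\eta)$ arithmetic operations. In the inconsistent case the output is then a positive vector within $N^{-10}$ of a positive vector of $L^\perp$.

*Proof:*

Part 1: Assume $\mathcal E$, and take regular vectors for all the scales $\tau=2^j\eta\le1/\Lambda$, $j\ge0$. Let $z^\circ$ be the one at scale $\eta$. Since $T$ is nonexpansive and moves $z^\circ$ by at most $2N^{-4}$, all iterates stay within $C$ of $z^\circ$.

Every iterate $z$ with $\|\rho_\eta(z)\|\le\varepsilon$, where $\varepsilon\ge N^{-4}$, satisfies

$$\|z-z^\circ\|\le C\Lambda^3\varepsilon/\eta. \tag{17}$$

To see this, take the least scale with $\varepsilon\le\tau^2/\Lambda^2$.

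- If $\tau=\eta$, Lemma 6 applies directly.
- If $\tau>\eta$, Lemma 6 puts both $z$ and $z^\circ$ within $C\Lambda\tau$ of the $\tau$-regular vector, and $\tau^2<4\Lambda^2\varepsilon$.
- If there is no such scale, then $\varepsilon\ge1/(4\Lambda^4)$, and boundedness suffices.

Suppose a cycle starts with residual at most $\varepsilon\ge N^{-4}$. By Lemma 1, (17) applies at both its ends, and the final residual is at most $C\Lambda^3\varepsilon/(\eta K)\le\varepsilon/2$. The initial residual is bounded, so the last is at most $N^{-4}$.

By (17), the final $z$ is within $N^{-3}$ of $z^\circ$. The product $x_iy_i$ is at most $\eta^2/4$ and vanishes unless $|z_i|<\eta$. Property b) therefore gives

$$\langle x,y\rangle\le C\eta^3.$$

Put $\mu=1-\langle x,\mathbf 1\rangle$ and $\lambda=-\langle y,p\rangle$. The relations in the rest of this part hold with errors $O(N^{-3})$, componentwise in the case of vectors. By (5) and (7),

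$$\tilde x=x+\mu\mathbf 1,\qquad \tilde y=y+\lambda\mathbf 1,\qquad \langle y,\mathbf 1\rangle=1.$$

Orthogonality of $\tilde x$ and $\tilde y$ gives $\mu+\lambda=-\langle x,y\rangle$.

Let $v$ attain (3). If $v\in L$, then $0=\langle v,\tilde y\rangle\ge\kappa+\lambda$, so $\mu\ge\kappa-C\eta^3$. If $v\in L^\perp$, then $0=\langle v,\tilde x\rangle\ge\kappa\langle x,\mathbf 1\rangle+\mu$. This gives first $\mu\le0$, hence $\langle x,\mathbf 1\rangle\ge1$, and then $\mu\le-\kappa$. So $\lambda\ge\kappa-C\eta^3$.

If the constant in the hypothesis is large enough, one of the vectors (7) has all components at least $\kappa/2$.

Part 2: For $0<s<1/2$ define $Dv=v-s\langle v,\mathbf 1\rangle\mathbf 1$. If $DAw>0$ is consistent, then $L$ contains a vector with mean one and all components at least $s$. If $D^{-1}Aw>0$ is inconsistent, Gordan's theorem gives such a vector in $L^\perp$. These two events are disjoint.

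The matrices $D^{\pm1}A$ are obtained from $A$ by multiplying the Gaussian vector $A^t\mathbf 1/\sqrt N$ by $(1-s)^{\pm1}$ and leaving the independent matrix $\Pi A$ unchanged. The mean of this vector has length at most $M\sqrt N$. The relative entropy is therefore at most $Cs^2N$, and the total variation distance is at most $Cs\sqrt N$.

The probabilities of the two events are thus within $Cs\sqrt N$ of the probabilities that (1) is consistent and inconsistent, respectively. Hence $\Pr\{\kappa<s\}\le Cs\sqrt N$. Take $s=C\eta^3$ and use Part 1.

Part 3: On $\mathcal E$ the condition number of $A$ is bounded. Conjugate gradients therefore evaluate $Pv$, together with its coefficient vector, with error $N^{-20}\|v\|$ in $O(N^2\Lambda)$ operations. The iterates are bounded and $T$ is nonexpansive, so errors accumulate at most linearly. Accept a computed vector (7) when all its components exceed $1/N$. The exact vector is then positive, and the vector found in Part 1 is accepted. ∎

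## EXAMPLES

In both examples $n/N$ stays away from zero and one, and the separating hyperplane passes through the origin.

*Example 1:* Draw $N$ patterns uniformly from $\{-1,1\}^n$ and classify them by an arbitrary switching function. Let every component then be observed with independent Gaussian noise of fixed variance $\sigma^2>0$. The labels only change the signs of rows, so $\|\bar A\|_{op}=O(\sqrt N)$ with high probability. Theorem I applies to the observed patterns, with constants independent of the switching function.

*Example 2:* Let the two classes be Gaussian with means $\pm\mu$ and a common nonsingular covariance $\Sigma$. Then $A\Sigma^{-1/2}=\mathbf 1(\Sigma^{-1/2}\mu)^t+G$ has the same range as $A$. Parts 1) and 2) apply whenever $\mu^t\Sigma^{-1}\mu$ is bounded. This includes the sample sizes at which separability is being lost, and the algorithm needs to know neither $\mu$ nor $\Sigma$.

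## THEOREM II

Now let $\bar A=0$ and $N=2n$, so that $L$ is a uniformly distributed subspace. Put $\nu=N^{-1/2}$. Consider a procedure that applies $P$ to $m$ vectors chosen adaptively, where $m$ is a small constant times $N^{1/6}$. Two lemmas describe what it can learn.

*Lemma 7:* There are a filtration $\mathcal F_k$, orthonormal vectors $q_1,g_1,\dots,q_m,g_m$, numbers $\beta_k$ and vectors $\gamma_k$ with the following properties. Write $E_k$ for the span of the first $k$ pairs $(q_j,g_j)$.

1) $q_k$ is $\mathcal F_{k-1}$-measurable, and $E_k$ contains the first $k$ queries and answers.

2) Given $\mathcal F_{k-1}$, the vector $\gamma_k$ is standard Gaussian, and $\beta_k$ is an independent beta variable with both parameters $(n-k+1)/2$. The vector $g_k$ is the normalized component of $\gamma_k$ orthogonal to $E_{k-1}$ and $q_k$.

3) $L\cap E_m$ is spanned by the vectors $u_k=\sqrt{2\beta_k}\,q_k+\sqrt{2-2\beta_k}\,g_k$.

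*Proof:* Put the procedure's random choices in $\mathcal F_0$. Suppose inductively that $E_{k-1}$ is invariant under $P$, and that the remaining part of $L$ is conditionally uniform in $E_{k-1}^\perp$.

Let $q_k$ be the normalized new component of the query, or any new unit vector if that component vanishes. Write

$$Pq_k=\beta_kq_k+\sqrt{\beta_k(1-\beta_k)}\,g_k.$$

By rotation invariance, $\beta_k$ has the stated law and $g_k$ is independently uniform on the remaining sphere. The plane of $q_k$ and $g_k$ is invariant and meets $L$ along $u_k$. Rotations fixing this plane carry the induction forward. Obtain $\gamma_k$ from $g_k$ by supplying an independent Gaussian length and independent Gaussian components in $E_{k-1}+\mathbb Rq_k$. ∎

A comparison vector is next built from the $\gamma_k$. Begin with $h_0=0$ and $v_0=1$. With $Z$ a standard normal scalar, define

$$\mu_k=\mathbb E_Z\big|h_k+\sqrt{v_k}\,Z\mathbf 1\big|,\qquad a_k=\langle\mu_{k-1},q_k\rangle,$$

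$$h_k=h_{k-1}+a_k\gamma_k,\qquad v_k=v_{k-1}-a_k^2.$$

Here $a_k$ is replaced by zero if its square would be at least $v_{k-1}$. Finish with $a_{m+1}=\sqrt{v_m}$ and a fresh Gaussian vector $\gamma_{m+1}$, and put $h=h_{m+1}$.

The coefficient vector $a$ has unit Euclidean length. By backward induction, given $\mathcal F_k$, the vector $h$ is Gaussian with mean $h_k$ and covariance $v_kI$. In particular $\mu_k=\mathbb E[\,|h|\mid\mathcal F_k]$. Put $f_k=\sum_{j\le\min(k,m)}a_jq_j$ and $f=f_m$.

*Lemma 8:* For each $\delta>0$ there is $D\ge1$ such that, if $m^3\nu$ is small enough, the following hold outside probability $\delta/10$. No $a_k$ is replaced by zero, and

$$a_{m+1}\ge\frac1{31Dm},\qquad |\langle f,|h|-f\rangle|\le D\nu,\qquad \big|\|h\|^2-1\big|\le D\nu.$$

*Proof:* Three martingales are used.

The first is $\langle\mu_k,f_k\rangle-\|f_k\|^2$, with increments $\langle\mu_k-\mu_{k-1},f_k\rangle$. These have conditional variance at most $a_k^2/N$, because $f_k$ is predictable and each component of $\mu_k$ is a 1-Lipschitz function of that of $h_k$.

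The second is $\|h_k\|^2+v_k-1$, whose final variance is $2/N$.

The third, for $k\le m$, is the average over $i$ of $v_k^{-1/2}\exp(-h_{k,i}^2/2v_k)$. Each term is $\sqrt{2\pi}$ times the conditional density of a component of $h$ at zero. This martingale is nonnegative with mean one.

Maximal inequalities bound the first two in magnitude by $D\nu$ and the third by $D$, outside probability $\delta/10$. This already gives the last two assertions.

For real $s$ and $v>0$,

$$\operatorname{Var}|s+\sqrt vZ|\ge v\max\big(\tfrac1{12},\,1-2e^{-s^2/2v}\big).$$

The first bound holds because the density is at most $v^{-1/2}$. The second follows by taking the covariance with $Z$, which is $\sqrt v\,\mathbb E\operatorname{sgn}(s+\sqrt vZ)$.

Now $\|\mu_k\|^2$ equals $\|h_k\|^2+v_k$ minus the average of these variances. Also

$$\|\mu_k\|^2\ge2\langle\mu_k,f_k\rangle-\|f_k\|^2+\langle\mu_k,q_{k+1}\rangle^2,\qquad \|f_k\|^2=1-v_k.$$

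Together these give

$$v_k-\langle\mu_k,q_{k+1}\rangle^2\ge v_k\max\big(\tfrac1{12},\,1-2D\sqrt{v_k}\big)-3D\nu.$$

Assume inductively that $v_k^{-1/2}\le1+30Dk$. For small $m^3\nu$, one has $3D\nu\le v_k^{3/2}/24$. Thus no replacement occurs, and

$$v_{k+1}\ge v_k\max\big(\tfrac1{24},\,1-3D\sqrt{v_k}\big).$$

If $3D\sqrt{v_k}\le1/2$, then $v_{k+1}^{-1/2}\le v_k^{-1/2}+3D$. Otherwise $v_{k+1}^{-1/2}\le30D$. The induction is complete. ∎

*Theorem II:* For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $N=2n$ be large and let $A$ have independent standard Gaussian entries. Consider any adaptive randomized procedure that is given $A^tA$ and otherwise sees $A$ only through at most $c_\delta N^{1/6}$ products of $A$, $A^t$, $A^\#$ or $AA^\#$ with vectors. The probability that it outputs a solution of (1), or a nonzero $y\ge0$ with $A^ty=0$, is at most $\delta$.

*Proof:*

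Part 1: It suffices to consider products with $P$. Write $A=O(A^tA)^{1/2}$. The factor $O$ is independent of $A^tA$ and, given $L$, is a uniform isometry from $\mathbb R^n$ onto $L$. It can therefore be generated as needed.

To evaluate $O^tv$, compute $Pv$ and assign to its new component a uniformly chosen new preimage direction. To evaluate $Ow$, assign to the new component of $w$ a uniformly chosen new direction in $L$, found by applying $P$ to a Gaussian vector. Each product thus costs one application of $P$.

One further product places the output $Aw$ or $y$ in $E_m$. Extra queries may be added, so take $m=\lfloor c_\delta N^{1/6}\rfloor+1$. By the symmetry between $L$ and $L^\perp$, it remains to show that $L\cap E_m$ contains a nonzero nonnegative vector with probability at most $\delta/2$.

Part 2: Some estimates are collected. From here on, implied constants depend only on $\delta$. Put

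$$r_k=u_k-q_k-\gamma_k,\qquad Q_{jk}=\langle q_j,r_k\rangle,\qquad R_{jk}=\langle u_j,\gamma_k\rangle-1_{j=k}.$$

Include $k=m+1$ in $R$, and fill undefined entries with zeros. Lemma 7 gives $\mathbb E\|r_k\|^2\le Cm/N$.

Both matrices are upper triangular. Their entries in column $k$ have second moment at most $C/N$ given $\mathcal F_{k-1}$. In $a^tQa$ and $a^tRa$, the diagonal terms therefore have total expected magnitude at most $C\nu$. The remaining terms form martingales of variance at most $C/N$, because $a_k$ is predictable and $\sum a_k^2=1$.

Likewise, $\langle h,|h|\rangle$ and each $\langle q_k,|h|-\mu_{k-1}\rangle$ have second moment at most $C/N$. By Markov's inequality, outside probability $\delta/10$,

$$a^tQa,\quad a^tRa,\quad \langle h,|h|\rangle=O(\nu), \tag{18}$$

$$\|Q\|_{op},\quad \|R\|_{op},\quad \Big(\sum_k\|r_k\|^2\Big)^{1/2},\quad \Big(\sum_k\langle q_k,|h|-\mu_{k-1}\rangle^2\Big)^{1/2}=O(m\nu). \tag{19}$$

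The matrix $\Gamma=[\gamma_1,\dots,\gamma_{m+1}]$ has independent standard Gaussian entries. Bernstein's inequality and a net show that, with probability tending to one,

$$|\langle\Gamma b,|\Gamma b'|\rangle|\le m\nu\,|b|_2|b'|_2\quad\text{for all }b,b'. \tag{20}$$

Indeed, the summands have mean zero by symmetry, and the uniform error is $O(\sqrt{m\Lambda/N})$. By the Vapnik-Chervonenkis inequality one may also assume that, for every intersection of three half-spaces, the fraction of rows of $\Gamma$ lying in it is within $m\nu$ of its Gaussian measure.

Part 3: Assume these estimates and those of Lemma 8. Suppose that $x=\sum_{k\le m}b_ku_k\ge0$ with $|b|_2=1$, so that $\|x\|^2=2$. Put

$$b_{m+1}=0,\qquad \xi=\Gamma b,\qquad d=|b-a|_2,\qquad \varepsilon=\nu+dm\nu.$$

Lemma 8 gives $d\ge a_{m+1}\ge1/(31Dm)$.

By (18) and (19), the bilinear forms of $Q$ and $R$ are $O(\varepsilon)$ whenever each argument is $a$ or $b$. Since $x-\xi=\sum b_k(q_k+r_k)$ and $m^2\nu^2\le\nu$,

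$$\|x-\xi\|^2=1+O(\varepsilon),\qquad \langle x-\xi,f\rangle=a^tb+O(\varepsilon),\qquad \langle x,h\rangle=a^tb+O(\varepsilon). \tag{21}$$

By (18) and (20), $\langle\xi,|h|\rangle=O(\varepsilon)$. Integration of (20) along the segment from $a$ to $b$ also gives $\langle\xi,|\xi|\rangle=O(\varepsilon)$.

Let $s=|h|-f$. By Lemma 8, $\|s\|^2=v_m+O(\nu)\le2d^2$ and $\langle f,s\rangle=O(\nu)$. Moreover $\langle q_k,s\rangle=\langle q_k,|h|-\mu_{k-1}\rangle$. Hence (19) gives

$$\langle x-\xi,s\rangle=\langle f,s\rangle+\sum_{k\le m}(b_k-a_k)\langle q_k,s\rangle+\sum_{k\le m}b_k\langle r_k,s\rangle=O(\varepsilon).$$

With (21), this shows that $\langle x,|h|\rangle=a^tb+O(\varepsilon)$, and so $\langle x,h^-\rangle=O(\varepsilon)$.

Since $x\ge0$, every component satisfies

$$\min(\xi_i^+,h_i^-)^2\le(x_i-2\xi_i^+)^2+4x_ih_i^-\le x_i^2-4x_i\xi_i+4(\xi_i^+)^2+4x_ih_i^-.$$

For the first inequality, distinguish the cases $x_i\ge\xi_i^+$ and $x_i<\xi_i^+$. Averaging gives

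$$\|\min(\xi^+,h^-)\|^2\le2\|x-\xi\|^2-2+2\langle\xi,|\xi|\rangle+4\langle x,h^-\rangle=O(\varepsilon). \tag{22}$$

On the other hand, $b-a$ and $b+a$ are orthogonal. The conditions

$$\xi_i-h_i\ge2d,\qquad |\xi_i+h_i|\le d$$

therefore describe a set of rows with Gaussian measure at least $cd$. They hold for a fraction at least $cd-m\nu$ of the indices, and they imply $\min(\xi_i^+,h_i^-)\ge d/2$. Comparison with (22) yields

$$d^3=O(\nu+dm\nu).$$

Since $d\ge1/(31Dm)$, this forces $m^3\nu$ to exceed a positive constant depending only on $\delta$. For small $c_\delta$ that is a contradiction. The discarded events have total probability below $\delta/2$, and the theorem is proved. ∎

## CONCLUSION

A change of criterion and iteration does accelerate the generalized inverse method, and in the model (2) the extent of the possible acceleration has been determined. Taken over all admissible $\bar A$ and $n$, the number of matrix-vector products needed to produce a solution or a proof of inconsistency is $N^{1/6}$, up to logarithmic factors. The resulting operation count is asymptotically smaller than the known cost of forming the generalized inverse itself.

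The results are asymptotic, and no numerical comparison is claimed. They require two classes, proportional dimensions, and Gaussian noise of fixed relative size in every entry. Vanishing noise, exact binary patterns, and the multiclass inequalities of [2] are not covered.

## REFERENCES

1 Y C HO, R L KASHYAP
*An algorithm for linear inequalities and its applications*
IEEE Transactions on Electronic Computers Vol EC-14 1965

2 L C GEARY, C C LI
*An improved generalized inverse algorithm for linear inequalities and its applications*
Spring Joint Computer Conference 1970

3 D A SPIELMAN, S-H TENG
*Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*
Journal of the ACM Vol 51 2004

4 T M COVER
*Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*
IEEE Transactions on Electronic Computers Vol EC-14 1965

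5 A BLUM, J DUNAGAN
*Smoothed analysis of the perceptron algorithm for linear programming*
Symposium on Discrete Algorithms 2002

6 J DUNAGAN, D A SPIELMAN, S-H TENG
*Smoothed analysis of condition numbers and complexity implications for linear programming*
Mathematical Programming Vol 126 2011

7 Z XIONG
*High-probability polynomial-time complexity of restarted PDHG for linear programming*
arXiv:2501.00728

8 I KARMARKAR, L O'CARROLL, A SIDFORD
*Solving matrix games with near-optimal matvec complexity*
arXiv:2601.02347

9 G KORNOWSKI, O SHAMIR
*The oracle complexity of simplex-based matrix games*
arXiv:2412.06990

10 *Query complexity and noise sensitivity share a threshold in the binary perceptron*
arXiv:2612.24697

11 M B COHEN, Y T LEE, Z SONG
*Solving linear programs in the current matrix multiplication time*
Journal of the ACM Vol 68 2021

12 *Solving linear programs in truly matrix multiplication time*
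arXiv:2612.24403

13 OPENAI
*An upper bound of 9/4 for the matrix multiplication exponent*
Preprint, github.com/openai/math 2026

14 P-L LIONS, B MERCIER
*Splitting algorithms for the sum of two nonlinear operators*
SIAM Journal on Numerical Analysis Vol 16 1979

15 F LIEDER
*On the convergence rate of the Halpern-iteration*
Optimization Letters Vol 15 2021

16 H LU, J YANG
*Restarted Halpern PDHG for linear programming*
arXiv:2407.16144

17 K CHEN, D SUN, Y YUAN, G ZHANG, X ZHAO
*HPR-LP: an implementation of an HPR method for solving linear programming*
arXiv:2408.12179

18 C CHEN, O L MANGASARIAN
*A class of smoothing functions for nonlinear and mixed complementarity problems*
Computational Optimization and Applications Vol 5 1996

19 D ALDOUS, A G PERCUS
*Scaling and universality in continuous length combinatorial optimization*
Proceedings of the National Academy of Sciences Vol 100 2003

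20 Y GORDON
*On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*
Lecture Notes in Mathematics Vol 1317 1988

21 E BOLTHAUSEN
*An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model*
Communications in Mathematical Physics Vol 325 2014

22 M CELENTANO, A MONTANARI, Y WU
*The estimation error of general first order methods*
Conference on Learning Theory 2020

23 S BOUCHERON, G LUGOSI, P MASSART
*Concentration inequalities*
Oxford University Press 2013

24 B S KASHIN
*Diameters of some finite-dimensional sets and classes of smooth functions*
Mathematics of the USSR-Izvestiya Vol 11 1977
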